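# Flattening without Spikes in Stochastic Gradient Descent: The Exact Cost of Slow Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that stochastic gradient descent lowers the curvature of a shallow linear network of width $n$, while the prediction stays below a threshold $M$, is determined to leading exponential order. For labels which can be fitted exactly, it is shown to be $\exp(-(I+o(1))n/M^2)$, and the constant $I\in(0,\infty)$ is identified. This improves the upper bound of Gess and Heydecker and supplies a matching lower bound. Their conclusion that spikes are the dominant way of reducing curvature is then shown to survive label perturbations above the mean-square stability edge, and to fail below it. In the deflationary regime, any misfit in the labels, however fast it vanishes with $n$, strictly lowers $I$. Below the edge $I$ drops to zero, and with a fixed misfit the network flattens with high probability without a large spike.

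## 1 Introduction

At large learning rates, the training loss of a wide network can rise by orders of magnitude and then fall again, leaving the network at a flatter minimum. This is the catapult mechanism [17], which has been linked empirically to the loss spikes of stochastic gradient descent (SGD) [22].

Gess and Heydecker [11] analysed the mechanism rigorously for a shallow network in the neural tangent kernel (NTK) scaling. They divide the catapult phase into an *inflationary* regime, where large spikes are typical, and a *deflationary* regime, where they are polynomially rare. They also consider the competing scenario of a *slow escape*, in which many small excursions of the loss wear the curvature down. Their claim that spikes are the dominant route to flatter minima rests on an upper bound for the probability of this scenario, proved when all labels are zero. This leaves open the question:

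> *How unlikely is it, exactly, for SGD to flatten without a spike, and does the answer depend on fitting the labels exactly?*

### 1.1 Contribution

Let $n$ be the width, $M$ the threshold which the prediction must not reach, and $\vartheta$ the exponent governing spike probabilities in the deflationary regime. In that regime, [11, Proposition 4.2] bounds the probability of slow escape by

$$
2\exp\big(-c\,(n/M^2)^{\beta/2}\big),\qquad \beta<\vartheta,\quad \beta\le 2. \tag{1.1}
$$

In the inflationary regime, [11, Appendix A] gives the same bound with $\beta=2$. No lower bound is given. We prove the following.

1. For exactly fitted labels, the correct speed is $n/M^2$ in both regimes, for every value of $\vartheta$. Our upper and lower bounds have the same constant (Theorem 1a).
2. If the labels cannot be fitted exactly, a second constant appears, which depends neither on the size nor on the shape of the misfit (Theorem 1b).
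3. The two costs agree in the inflationary regime and differ in the deflationary regime. The second vanishes linearly at the mean-square stability edge $\vartheta=2$, and is zero below it (Theorem 2).
4. Below the edge, a fixed misfit changes the speed to $n/M^{\vartheta+o(1)}$. The curvature then falls with high probability while the loss stays below $n^{2/\vartheta+o(1)}$, far under the scale $n$ of a large spike (Theorem 3).

### 1.2 The Model & Main Results

We use the linear-activation model of [11], with general labels. For $\Theta=(w,a)\in\mathbb R^n\times\mathbb R^n$, the network, the prediction and the curvature are

$$
F(\Theta;s)=\mu s,\qquad \mu=\frac{\langle a,w\rangle}{\sqrt n},\qquad \lambda=\frac{|a|^2+|w|^2}{n}.
$$

Indexes $i(1),i(2),\dots$ are drawn independently from a distribution $(p_i)_{i\le m}$, and

$$
\Theta(t+1)=\Theta(t)-\eta\nabla_\Theta\tfrac12\big(F(\Theta(t);s_{i(t+1)})-y_{i(t+1)}\big)^2. \tag{SGD}
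$$

For large $|\mu|$, the loss is comparable to $\mu^2$.

**Assumption 1.1.** The learning rate $\eta>0$, the probabilities $p_i>0$ and the inputs $s_i\ne0$ are fixed, and the $|s_i|$ are not all equal. The labels are

$$
y_i=\mu_\star s_i+\sigma\xi_i,\qquad \xi\ne0,\qquad \sum_i p_is_i\xi_i=0,
$$

with $\mu_\star,\xi$ fixed. They are called *exact* if $\sigma=0$, and *noisy* if $\sigma=\sigma_n\in(0,1]$. The initial values $\mu(0)=\mu_0\neq\mu_\star$ and $\lambda(0)=\lambda_0>0$ are fixed.

Every label vector has this form, and labels are never resampled. The setting of [11] is $\mu_\star=\sigma=0$. For fixed $\lambda_1\in(0,\lambda_0)$, the event of slow escape is

$$
\mathcal E_M=\{\tau^{\rm Ker}_{\lambda_1}<\tau^{\rm Pred}_M\},\qquad 
\tau^{\rm Ker}_{\lambda_1}=\inf\{t:\lambda(t)<\lambda_1\},\quad \tau^{\rm Pred}_M=\inf\{t:|\mu(t)|\ge M\}.
$$

Put $h_i=\eta s_i^2$, with smallest and largest values $h_-$ and $h_+$. Three curvatures play a role:

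$$
\lambda_{\rm crit}=\frac2{h_+}\ <\ \lambda_{\rm ms}=\frac{2\sum_ip_ih_i}{\sum_ip_ih_i^2}\ <\ \lambda_{\rm top}=\frac2{h_-}.
$$

As in [11], we associate to a curvature $\lambda$ the quantities

$$
b_i=|1-\lambda h_i|,\qquad G(\lambda)=\sum_ip_i\log b_i,\qquad \phi(\theta)=\sum_ip_ib_i^\theta .
$$

A curvature $\lambda>\lambda_{\rm crit}$ is inflationary if $G>0$ and deflationary if $G<0$. In the latter case, $\vartheta(\lambda)$ is the positive root of $\phi=1$. We have

$$
\phi(2)-1=\lambda(\lambda-\lambda_{\rm ms})\sum_ip_ih_i^2, \tag{1.2}
$$

so $\lambda_{\rm ms}$ is the mean-square stability edge, and $\vartheta>2$ exactly when $\lambda<\lambda_{\rm ms}$.

The costs are defined through a multiplicative random walk at frozen curvature $\lambda$. Under $\mathbb P_x$, let

$$
X_t=xe^{S_t},\qquad S_t=\sum_{j=1}^t\log b_{i(j)},\qquad \hat A_t=\sum_{j<t}h_{i(j+1)}^2X_j^2,\qquad \hat\tau_r=\inf\{t:X_t\ge r\}.
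$$

Write $\hat\tau=\hat\tau_1$ and $u_\gamma(x)=\mathbb E_x[e^{\gamma\hat A_\infty};\hat\tau=\infty]$, and set

$$
\Gamma_0(\lambda)=\sup\Big\{\gamma\ge0:\ \sup_{0<x<1}\mathbb E_x\,e^{\gamma\hat A_{\hat\tau}}<\infty\Big\}, \tag{1.3}
$$

$$
\Gamma_+(\lambda)=\sup\big\{\gamma\in[0,\Gamma_0(\lambda)):\ u_\gamma(x)\le1\text{ for all sufficiently small }x>0\big\}. \tag{1.4}
$$

Neither function involves the labels.

**Theorem 1.** *Let $M=M_n\to\infty$ with $M^2\log M=o(n)$.*

a) [Exact Labels] *If $\lambda_{\rm crit}<\lambda_1<\lambda_0<\lambda_{\rm top}$, then*
$$
\lim_{n\to\infty}-\frac{M^2}{n}\log\mathbb P(\mathcal E_M)=\int_{\lambda_1}^{\lambda_0}\Gamma_0(\lambda)\,\frac{d\lambda}\lambda\in(0,\infty).
$$

b) [Noisy Labels] *If $0<\lambda_1<\lambda_0<\lambda_{\rm top}$, then for every sequence $\sigma_n\in(0,1]$,*
$$
\lim_{n\to\infty}-\frac{M^2}{n}\log\mathbb P(\mathcal E_M)=\int_{\lambda_1}^{\lambda_0}\Gamma_+(\lambda)\,\frac{d\lambda}\lambda\in[0,\infty).
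$$

**Theorem 2.** *We have $\Gamma_+=0$ on $(0,\lambda_{\rm ms})$. Outside a countable subset of $(\lambda_{\rm crit},\lambda_{\rm top})$, we have $0<\Gamma_0<\infty$, and the following hold.*

a) [Inflationary Case] *If $G(\lambda)>0$, then $\Gamma_+(\lambda)=\Gamma_0(\lambda)$.*

b) [Deflationary Case, above the Edge] *If $G(\lambda)<0$ and $\lambda>\lambda_{\rm ms}$, then $0<\Gamma_+(\lambda)<\Gamma_0(\lambda)$.*

c) [Approach to the Edge] *As $\lambda\downarrow\lambda_{\rm ms}$, $\ \Gamma_+(\lambda)\asymp\lambda-\lambda_{\rm ms}$.*

**Theorem 3.** *Let $0<\lambda_1<\lambda_0$.*

a) [Spikes are Needed] *If the labels are exact, or if $\lambda_0>\lambda_{\rm ms}$, there are $c,M_0>0$, independent of $n$ and $\sigma$, such that*
$$
\mathbb P(\mathcal E_M)\le2e^{-cn/M^2}\qquad\text{for all }M\ge M_0 .
$$

b) [Spikes are not Needed] *Let $\sigma>0$ be fixed and $\lambda_{\rm crit}<\lambda_0<\lambda_{\rm ms}$. For $M$ as in Theorem 1,*
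$$
-\log\mathbb P(\mathcal E_M)=n\,M^{-\vartheta(\lambda_0)+o(1)}.
$$
*In particular, with probability tending to one, $\tau^{\rm Ker}_{\lambda_1}$ is finite and the largest loss up to that time is $n^{2/\vartheta(\lambda_0)+o(1)}$.*

**Remark 1.2.** Apart from its endpoints, the range in Theorem 1a is the whole range in which slow escape is possible with exact labels. If $\lambda_1<\lambda_{\rm crit}$ or $\lambda_0>\lambda_{\rm top}$, the curvature must cross an interval on which all samples contract, or all expand. The clock of Lemma 2.1 then advances only by a bounded geometric sum, so $\mathbb P(\mathcal E_M)=0$ for large $n$.

The following heuristic, which is not used in the proofs, explains the two costs. The clock $\hat A$ measures the decrease of $\log\lambda$, in units of $M^2/n$. If $S_t$ is replaced by a Brownian motion with negative drift, then $X$, read on this clock, is a Bessel process of dimension $2-\vartheta$ [16]. With exact labels, the process dies at the origin and its clock stops. Noise of any size restarts it, so that it is reflected when the dimension is positive. The costs $\Gamma_0$ and $\Gamma_+$ correspond to the principal eigenvalues on $(0,1)$ for these two boundary conditions. When the dimension is negative, the process cannot leave the origin, but the noise keeps the clock running at no cost.

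**Main Difficulties.** The data are finite, so the walk has no smoothing, and it is arithmetic for infinitely many curvatures. The logarithmic range between the noise level and $M$ is also unbounded, so a small change of $\lambda$ can alter hitting probabilities by an arbitrarily large factor. We therefore compare SGD with the frozen walk only over boundedly many steps, started at heights comparable to $M$. Everything below the height $rM$ is treated as a waiting period, whose effect is $O(r^2)$. An excursion from that height has an effect of order $r^\vartheta$, which dominates precisely when $\vartheta<2$.

**Organisation of the Paper.** Section 2 reduces SGD to a scalar recursion with a clock, and proves Theorem 3a. Section 3 proves Theorem 2. Section 4 gives matching bounds over short ranges of curvature, and Section 5 treats curvatures below the edge. Section 6 assembles these into Theorem 1.

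### 1.3 An Example of the Theorems

Take the first example of [11], with $\eta=1$ and the inputs $1$ and $1.3$ sampled with equal probability. The three regimes, with rounded endpoints, are as follows.

| Curvature | Regime | Cost with noisy labels |
|---|---|---|
| $1.183<\lambda<1.395$ | deflationary, $\vartheta>2$ | $\Gamma_+=0<\Gamma_0$ |
| $1.395<\lambda<1.592$ | deflationary, $\vartheta<2$ | $0<\Gamma_+<\Gamma_0$ |
| $1.592<\lambda<2$ | inflationary | $\Gamma_+=\Gamma_0$ |

At $\lambda_0=1.5$ we have $\vartheta\approx0.87$. The speed in (1.1) is then below $(n/M^2)^{0.44}$, while the true speed is $n/M^2$.

At $\lambda_0=1.3$ we have $\vartheta\approx3.83$. Let $\lambda_1=1.2$ and $M=n^{1/3}$. With labels $(0,0)$, slow escape has probability $\exp(-(I+o(1))n^{1/3})$ for some $I>0$. With labels $(10^{-16},0)$, its probability tends to one. As in [11], the event has no time limit, and a small misfit acts slowly.

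### 1.4 Literature Review and Discussion

*Slow escape.* The closest work is [11], from which we take the model, the event $\mathcal E_M$ and the use of Khas'minskii's lemma. For exact labels, the improvement of (1.1) to $\beta=2$ is a short modification of their argument (Lemma 2.3). The main work here lies in the lower bounds, the exact constants and the dependence on the labels.

*Notions of stability.* Mean-square stability of SGD is studied in [20, 1], and almost sure stability in [5]. In [11], the mean-square edge decides whether $\beta=2$ is allowed in (1.1). Theorem 1a shows that the edge has no effect on the speed for exact labels. Theorems 2 and 3 show that it is a true phase boundary for all other labels.

*Label noise.* That label noise drives SGD towards flat minima is well established for small learning rates [3, 6, 18]. Zhang et al. [21] study the resulting exit from lazy training in two-layer linear networks. Theorem 3 locates the curvature, inside the catapult phase, up to which this mechanism works without large spikes.

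*Heavy tails.* At frozen curvature, the noisy recursion is of the type studied by Kesten [15] and Goldie [12]; see [13, 14] for SGD. The maximum of $n$ steps of such a recursion has order $n^{1/\vartheta}$ [7], which is the scale in Theorem 3b. Step 1 of Lemma 3.2 follows Goldie's implicit renewal method. Related large deviations for independent, truncated heavy-tailed variables appear in [4].

*Self-similar processes and averaging.* The condition $\vartheta<2$ is the analogue of the Cramér condition under which a self-similar Markov process can leave the origin continuously [19, 9]. Integrating a local cost along a slow variable is the usual form of large deviations in averaging [10, Chapter 7]. These works guide the argument, but their results are not used.

*Scope.* We treat scalar inputs and linear activation. The costs are characterised by (1.3)–(1.4), and we do not have closed forms for them.

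## 2 Preliminaries

Let $\mathcal F_t$ be generated by $i(1),\dots,i(t)$, and let $p_{\min}=\min_ip_i$. Positive constants $c,C$ may change from line to line. Set

$$
N=\frac n{M^2},\qquad L=\log\frac{\lambda_0}{\lambda_1},\qquad \varepsilon=\frac\sigma M,\qquad q_i=\eta s_i\xi_i,\qquad x_t=\frac{\mu(t)-\mu_\star}M .
$$

Since $\sum_ip_iq_i=0$ and $q\neq0$, the ratios $q_i/h_i$ are not all equal. Define

$$
g_t=h_{i(t+1)}x_t-\varepsilon q_{i(t+1)},\quad A_t=\sum_{j<t}g_j^2,\quad \zeta_T=\inf\{t:A_t\ge T\},\quad \tau_r=\inf\{t:|x_t|\ge r\}, \tag{2.1}
$$

and $\tau=\tau_1$. We call $A$ the *clock*. Replacing $M$ by $M\pm|\mu_\star|$ changes none of the claims, so from now on we take $\mathcal E_M=\{\tau^{\rm Ker}_{\lambda_1}<\tau\}$.

**Lemma 2.1 (Curvature as a Clock).** *We have*

$$
x_{t+1}=x_t-\tilde\lambda_tg_t,\qquad \tilde\lambda_t=\lambda(t)-\frac{g_t\mu(t)}{MN}. \tag{2.2}
$$

*For $M,N$ large enough, if $t<\tau$ and $A_t\le2NL$, then both $\lambda(t)$ and $\tilde\lambda_t$ equal $\lambda_0e^{-A_t/N}+O(1/N)$. Consequently,*

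$$
\{\zeta_{NL+C}<\tau\}\subset\mathcal E_M\subset\{\zeta_{NL-C}<\tau\}. \tag{2.3}
$$

*Proof.* One step of (SGD) maps $(w,a)$ to $(w-N^{-1/2}g_ta,\ a-N^{-1/2}g_tw)$. This gives (2.2), together with

$$
\lambda(t+1)=\lambda(t)-N^{-1}\big(4g_t\mu(t)/M-\lambda(t)g_t^2\big). \tag{2.4}
$$

The step multiplies $w\pm a$ by $1\mp N^{-1/2}g_t$. Hence $\rho=|w+a|\,|w-a|/n$ satisfies

$$
\rho(t+1)=|1-g_t^2/N|\,\rho(t),\qquad \rho^2=\lambda^2-4\mu^2/n,
$$

a form of the standard layer-balance identity (compare [11, Section 6]). Before $\tau$, both $g_t$ and $\mu(t)/M$ are bounded. Thus $\log\rho(t)=\log\lambda_0-A_t/N+O(1/N)$ while $A_t\le2NL$, and the claims follow. ∎

The next definition removes the width from the local analysis.

**Definition 2.2.** Let $J\subset(0,\infty)$ be a compact interval, possibly a point. A *chain near $J$* is a process $x_{t+1}=x_t-\tilde\lambda_tg_t$ with a deterministic start $|x_0|<1$, where $\tilde\lambda_t$ is any $\mathcal F_{t+1}$-measurable variable within distance $\delta$ of $J$. We keep the notation (2.1), with $\varepsilon=0$ for exact labels and $\varepsilon>0$ for noisy labels.

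Statements about chains are meant for all sufficiently small $\delta$ and $\varepsilon$, with constants uniform in the chain and in $\varepsilon$. A chain restarted at a stopping time before $\tau$ is, conditionally, again a chain. By Lemma 2.1, for large $N$, SGD agrees with a chain near $[\lambda_0e^{-v'},\lambda_0e^{-v}]$ between the times $\zeta_{Nv}$ and $\zeta_{Nv'+C}\wedge\tau$, whenever $0\le v<v'\le L$. Afterwards, we continue the chain with constant $\tilde\lambda_t$.

We record three properties of chains near a point $\lambda$. First, for some $B>1$,

$$
|x_{t+1}|,\ |g_t|\le B\max(|x_t|,\varepsilon). \tag{2.5}
$$

Second, let the walk $X$ start at $|x_0|$ and use the same indexes. For every $k$, induction gives

$$
\max_{t\le k}\Big(\big||x_t|-X_t\big|+|A_t-\hat A_t|\Big)\le C_k(\delta+\varepsilon). \tag{2.6}
$$

Third, drawing $i$ multiplies $x_t-\varepsilon q_i/h_i$ by $1-\tilde\lambda_th_i$. Fix an index with $h_i=h_-$, the *down draw*, and one with $h_i=h_+$, the *up draw*. If $\lambda<\lambda_{\rm top}$, a down draw gives $|x_{t+1}|\le(1-c)|x_t|$ whenever $|x_t|\ge C\varepsilon$.

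If $\lambda>\lambda_{\rm crit}$, up draws push the chain geometrically away from their fixed point. With noisy labels, one draw with a different ratio $q_i/h_i$ removes the chain from a $c\varepsilon$-neighbourhood of that point. So, for noisy labels and $\lambda>\lambda_{\rm crit}$,

$$
\text{for each }R\text{ there is }l\text{ such that, from any start, some }l\text{ draws give }|x_l|\ge R\varepsilon. \tag{2.7}
$$

In particular, $\tau_r<\infty$ almost surely in this case.

We use Khas'minskii's lemma in the following form. If $e_t\ge0$ is adapted and $\mathbb E[\sum_{j\ge t}e_j\,|\,\mathcal F_t]\le K$ for all $t$, then

$$
\mathbb E\Big(\sum_te_t\Big)^k\le k!\,K^{k-1}\,\mathbb E\sum_te_t,\qquad k\ge1. \tag{2.8}
$$

To see this, bound the power by $k!\sum_{t_1\le\dots\le t_k}e_{t_1}\cdots e_{t_k}$ and condition backwards.

**Lemma 2.3 (The Clock below a Level).** *Suppose that the labels are exact, or that $\lambda>\lambda_{\rm ms}$. There are $\delta,K>0$ such that, for all $r\in(0,1]$ and $\varepsilon\le r$, chains near $\lambda$ satisfy*

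$$
\mathbb E\,e^{\gamma A_{\tau_r}}\le(1-K\gamma r^2)^{-1}\qquad\text{whenever }0\le K\gamma r^2<1 .
$$

*Proof.* We construct $Q$ with $|Q|\le Cr^2$ on $[-Br,Br]$ and

$$
\mathbb E[Q(x_{t+1})-Q(x_t)\,|\,\mathcal F_t]\ge c\max(|x_t|,\varepsilon)^2\qquad\text{when }|x_t|<r .
$$

Optional stopping, (2.5) and (2.8) then give the claim.

For exact labels, $\phi(1)=\phi(2)=1$ would force every $b_i$ to equal $1$, which is impossible. Choose $\theta\in\{1,2\}$ with $\phi(\theta)\ne1$, and take $Q(x)=\operatorname{sgn}(\phi(\theta)-1)\,r^{2-\theta}|x|^\theta$.

For noisy labels, take

$$
Q(x)=x^2-2\lambda\varepsilon x\,\frac{\sum_ip_ih_iq_i}{\sum_ip_ih_i}.
$$

When $\tilde\lambda_t=\lambda$, the drift of $Q$ is exactly $(\phi(2)-1)x^2+\lambda^2\varepsilon^2\sum_ip_iq_i^2$, and $\phi(2)>1$ by (1.2). A general $\tilde\lambda_t$ changes the drift by $O(\delta)(x^2+\varepsilon^2)$. ∎

*Proof of Theorem 3a.* Fix a small $\alpha\in(0,L)$. For $M,N$ large, SGD agrees with a chain near $\lambda_0$ until $\zeta_{\alpha N}\wedge\tau$. Lemma 2.3 with $r=1$, (2.3) and Markov's inequality give $\mathbb P(\mathcal E_M)\le2e^{-\alpha N/(2K)}$. Bounded values of $N$ are covered by decreasing $c$. ∎

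## 3 The Two Cost Functions

Only the walk $X$ appears in this section, and we drop the hats. The walk is the modulus of a chain with exact labels, so Lemma 2.3 applies to it and gives $\Gamma_0\ge1/K$.

Write $b_\pm=|1-\lambda h_\pm|$. For $\lambda\in(\lambda_{\rm crit},\lambda_{\rm top})$, we have $b_-<1<b_+=\max_ib_i$. Such a $\lambda$ is called *regular* if all $b_i>0$, $G(\lambda)\ne0$, $\lambda\ne\lambda_{\rm ms}$, and $\log b_+/\log b_-$ is irrational.

Only countably many $\lambda$ are not regular. Indeed, $G$ is strictly concave between its singularities, and each relation $b_+^{2j}b_-^{2k}=1$ with $j,k\ge1$ is a non-trivial polynomial equation in $\lambda$. For regular $\lambda$, the products $b_+^jb_-^k$, $j,k\ge0$, are dense in $(0,\infty)$.

The first lemma shows that the cost $\Gamma_0$ is attained by paths which start and end away from zero.

**Lemma 3.1.** *Let $\lambda$ be regular. Then $\Gamma_0<\infty$. For all small $r>0$, the function*

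$$
f_r(T)=\sup_{r\le x<1}\mathbb P_x\big(\exists\,t<\tau:\ A_t\ge T,\ X_t\ge r\big)
$$

*satisfies $\sum_{T=1}^\infty T^{-1}e^{\Gamma_0T}f_r(T)=\infty$.*

*Proof.* **Step 1. Finiteness.** Prescribe a down draw when $X_t\ge1/b_+$, and an up draw otherwise. Started at $1/2$, the walk then stays in an interval $[c,1)$. Hence $\mathbb P_{1/2}(A_\tau\ge ct)\ge p_{\min}^t$ for all $t$, and $\Gamma_0<\infty$.

**Step 2. Submultiplicativity.** Let $f(T)=\sup_{x<1}\mathbb P_x(\zeta_T<\tau)$. Clock increments up to $\tau$ are at most $h_+^2$, so $f(j(T+h_+^2))\le f(T)^j$. It follows that

$$
f(T)\ge e^{-\Gamma_0(T+h_+^2)}, \tag{3.1}
$$

since otherwise $A_\tau$ would have uniformly bounded exponential moments of some order above $\Gamma_0$.

**Step 3. First and Last Visits.** Take $r<1/b_+$ with $4K\Gamma_0r^2\le1$. By Lemma 2.3, the clock gained during a stay below $r$ exceeds $j$ with probability at most $2e^{-2\Gamma_0j}$.

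Call $t<\tau$ a *visit* if $X_t\ge r$. Each visit adds at least $h_-^2r^2$ to the clock. For a start in $[r,1)$, the expected number of visits with $A_t\in[k,k+1)$ is therefore at most $Cf_r(k)$. Decomposing according to the last visit up to $\zeta_T$ gives, for integers $T\ge0$,

$$
\sup_{r\le x<1}\mathbb P_x(\zeta_T<\tau)\le C\sum_{k=0}^Tf_r(k)\,e^{-2\Gamma_0(T-k)}.
$$

A general start adds one initial stay below $r$. Convolving with its tail,

$$
f(T)\le C\sum_{k=0}^Tf_r(k)\,(1+T-k)\,e^{-2\Gamma_0(T-k)}.
$$

Multiply by $e^{\Gamma_0T}/T$ and sum over $T\ge1$. The left side diverges by (3.1). The right side is at most $C+C\sum_{k\ge1}k^{-1}e^{\Gamma_0k}f_r(k)$. ∎

We next use the key renewal theorem on the line ([8, Chapter XI], [2]), in the following form. Let $S$ be a random walk with bounded, non-arithmetic steps of mean $\bar m>0$. Let $H$ be continuous almost everywhere, with $|H(z)|\le Ce^{-c|z|}$. Then $\sum_t\mathbb EH(z+S_t)\to\bar m^{-1}\int H$ as $z\to-\infty$.

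**Lemma 3.2.** *Let $\lambda>\lambda_{\rm ms}$ be regular with $G(\lambda)<0$, so that $0<\vartheta<2$. For $0\le\gamma<\Gamma_0$, the limit*

$$
\Psi(\gamma)=\lim_{x\downarrow0}x^{-\vartheta}\big(u_\gamma(x)-1\big)
$$

*exists and is finite. Moreover $0<\Gamma_+<\Gamma_0$, with $\Psi<0$ on $[0,\Gamma_+)$ and $\Psi>0$ on $(\Gamma_+,\Gamma_0)$.*

*Proof.* Almost surely, $X_t\to0$ geometrically. Let $\mathbb Q$ draw the indexes with probabilities $p_ib_i^\vartheta$; under $\mathbb Q$, the walk $S$ has positive drift. Optional stopping gives, for $x<r$,

$$
\mathbb E_x[X_{\tau_r}^\vartheta;\tau_r<\infty]=x^\vartheta,\qquad r\le X_{\tau_r}\le b_+r. \tag{3.2}
$$

**Step 1. Existence of the Limit.** Since $\gamma<\Gamma_0$, the variables defining $u_\gamma(x)$ are bounded in $L^p$ for some $p>1$. Hence $u_\gamma$ is bounded, $u_\gamma(0+)=1$, and $u_\gamma$ is continuous at every $x$ for which $-\log x$ is not an atom of $\max_tS_t$. It vanishes on $[1,\infty)$.

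Put $D_\gamma(x)=u_\gamma(x)-\sum_ip_iu_\gamma(b_ix)$, which vanishes for large $x$. For $x<1$, we have $u_\gamma(x)=\sum_ip_ie^{\gamma h_i^2x^2}u_\gamma(b_ix)$, and so

$$
(1-e^{-\gamma h_-^2x^2})\,u_\gamma(x)\le D_\gamma(x)\le\gamma h_+^2x^2\,u_\gamma(x). \tag{3.3}
$$

Telescoping and changing measure,

$$
x^{-\vartheta}(u_\gamma(x)-1)=x^{-\vartheta}\sum_t\mathbb E_xD_\gamma(X_t)=\sum_t\mathbb E_{\mathbb Q}H(\log x+S_t),\qquad H(z)=e^{-\vartheta z}D_\gamma(e^z).
$$

Because $\vartheta<2$, the renewal theorem applies to $H$, and $\Psi$ exists. As a pointwise limit, $\Psi$ is convex and non-decreasing. By (3.2), $-1\le\Psi(0)\le-b_+^{-\vartheta}$.

It remains to show that $\Psi(\gamma)\to\infty$ as $\gamma\uparrow\Gamma_0$. Then $\Psi$ has exactly one zero, which lies in $(0,\Gamma_0)$ and equals $\Gamma_+$ by (1.4).

**Step 2. A Lower Bound by Record Times.** Telescoping only up to $\tau$ gives

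$$
u_\gamma(x)-u_0(x)=\mathbb E_x\sum_{t<\tau}D_\gamma(X_t), \tag{3.4}
$$

and all the terms are non-negative. Integrate against $x^{-\vartheta-1}dx$ over $(\alpha,1)$, keep only the times at which $S_t=\max_{j\le t}S_j$, and substitute $y=xe^{S_t}$. This yields

$$
\int_\alpha^1\frac{u_\gamma(x)-u_0(x)}{x^{\vartheta+1}}\,dx\ge\int_\alpha^1\frac{D_\gamma(y)}{y^{\vartheta+1}}\ \mathbb E_{\mathbb Q}\#\Big\{t:S_t=\max_{j\le t}S_j\le\log\frac y\alpha\Big\}\,dy .
$$

Under $\mathbb Q$, $S_t\to\infty$ with steps at most $\log b_+$, so the count is at least $\log(y/\alpha)/\log b_+$. Divide by $\log(1/\alpha)$ and let $\alpha\downarrow0$. Using (3.3), we obtain, for $\gamma\ge\Gamma_0/2$ and $r$ as in Lemma 3.1,

$$
\Psi(\gamma)-\Psi(0)\ge\frac1{\log b_+}\int_0^1\frac{D_\gamma(y)}{y^{\vartheta+1}}\,dy\ge c\int_{r/2}^1u_\gamma(y)\,dy. \tag{3.5}
$$

**Step 3. Divergence at $\Gamma_0$.** For an integer $T\ge2$, choose $x\in[r,1)$ with $\mathbb P_x(\zeta_T<\tau)\ge f_r(T)/2$. From any $y\in[(1-1/T)x,x]$, the same index sequences keep the walk below $1$ and produce a clock of at least $T-2$. Afterwards, the walk never exceeds its current value with probability $\mathbb P(\max_tS_t=0)>0$. Hence

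$$
\int_{r/2}^1\mathbb P_y(A_\infty\ge T-2,\ \tau=\infty)\,dy\ge\frac cT\,f_r(T).
$$

Multiplying by $e^{\Gamma_0T}$ and summing, Lemma 3.1 gives $\int_{r/2}^1u_{\Gamma_0}=\infty$. Monotone convergence in (3.5) completes the proof. ∎

*Proof of Theorem 2.* If $\lambda<\lambda_{\rm ms}$, choose $\theta>2$ with $\phi(\theta)<1$. Then $X^\theta$ is a supermartingale. For any $\gamma>0$ and all small $x$, this gives $u_\gamma(x)\ge e^{\gamma h_-^2x^2}(1-x^\theta)>1$, so $\Gamma_+=0$.

Now let $\lambda$ be regular; we have already seen that $0<\Gamma_0<\infty$. If $G>0$, then $\tau<\infty$ almost surely and $u_\gamma=0$, which proves a). Part b) is contained in Lemma 3.2.

For c), all constants will be uniform over regular $\lambda$ slightly above $\lambda_{\rm ms}$. At the edge, $\phi(1)<\phi(2)^{1/2}=1$, so these $\lambda$ have $G<0$ and $1<\vartheta<2$. Lemma 2.3, applied at $\lambda_{\rm ms}$ with exact labels, gives $u_\gamma\le2$ for $\gamma\le1/(2K)$. By (3.2), $u_\gamma\ge1/2$ on $(0,1/2)$. Thus (3.3) and (3.4) give

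$$
c\gamma\,\mathbb E_x\sum_{t<\tau_{1/2}}X_t^2\le u_\gamma(x)-u_0(x)\le C\gamma\,\mathbb E_x\sum_{t<\tau_1}X_t^2 .
$$

For $r\in\{1/2,1\}$, optional stopping and (3.2) show that

$$
(\phi(2)-1)\,\mathbb E_x\sum_{t<\tau_r}X_t^2=\mathbb E_x[X_{\tau_r}^2;\tau_r<\infty]-x^2\asymp x^\vartheta\qquad(x\downarrow0).
$$

Hence $\Psi(\gamma)-\Psi(0)\asymp\gamma/(\phi(2)-1)$ for $\gamma\le1/(2K)$. Since $-\Psi(0)\asymp1$, the zero of $\Psi$ has order $\phi(2)-1$, and (1.2) gives c). ∎

## 4 Slow Escape at Nearly Constant Curvature

For exact labels, put $\Gamma=\Gamma_0$ and $\omega(x)=|x|$. For noisy labels, put $\Gamma=\Gamma_+$ and $\omega\equiv1$. The weight $\omega$ records the price of restarting from a small residual.

**Definition 4.1.** A number $\gamma\ge0$ is a *lower cost* on $J$ if chains near $J$ satisfy, for all $T\ge0$,

$$
\mathbb P(\zeta_T<\tau)\le Ce^{-\gamma T}.
$$

It is an *upper cost* on $J$ if they satisfy, for all $T\ge0$,

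$$
\mathbb P\Big(\zeta_T<\tau,\ \min_{t\le\zeta_T}\omega(x_t)\ge c\,\omega(x_0)\Big)\ge c\,\omega(x_0)^Ce^{-\gamma T}.
$$

Zero is always a lower cost. A cost of either kind at a point remains valid on all sufficiently small intervals around that point.

**Proposition 4.2 (Upper Bound on the Probability).** *If $\lambda$ is regular, every $\gamma\in(0,\Gamma(\lambda))$ is a lower cost at $\lambda$.*

*Proof.* For noisy labels, $\Gamma_+>0$ forces $\lambda>\lambda_{\rm ms}$, so Lemma 2.3 is available in all cases. Choose $\kappa>1$ with $\gamma\kappa^2<\Gamma$. By scaling, the variables $e^{\gamma\hat A_{\hat\tau_\kappa}}$ are bounded in some $L^p$, $p>1$, uniformly over starts $x<1$. Let $C_0$ bound their means, and put

$$
U(x)=\mathbb E_x[e^{\gamma\hat A_\infty};\hat\tau_\kappa=\infty]=u_{\gamma\kappa^2}(x/\kappa)\le C_0 .
$$

Fix $T_0$. For $I\subset[0,1)$, let $W(I)$ be the supremum of $e^{\gamma T}\mathbb P(\zeta_T<\tau)$ over $T\in[0,T_0]$ and over chains with $|x_0|\in I$. This is finite, and we must bound it independently of $T_0$. For any stopping time $\nu$, separating the cases $\zeta_T\le\nu$ and $\zeta_T>\nu$ gives

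$$
e^{\gamma T}\mathbb P(\zeta_T<\tau)\le\mathbb E\,e^{\gamma A_{\nu\wedge\tau}}+\mathbb E\big[e^{\gamma A_\nu}W(\{|x_\nu|\});\ \nu<\tau\big]. \tag{4.1}
$$

**Step 1. Choice of Two Levels.** Let $0<r'<r$, with $Br<1$ and $4K\gamma r^2\le1$, and put $U^*=\sup_{[r,Br]}U$. We claim that $r,r'$ and a number $\pi\le2$ can be chosen so that

$$
\pi U^*<1,\qquad \mathbb E[e^{\gamma A_{\tau_r}};\tau_r<\infty]\le\pi\quad\text{for all chains with }|x_0|\le r'. \tag{4.2}
$$

- If $G>0$, then $U=0$, and we take $\pi=2$.
- If $G<0$ and the labels are exact, $|x_t|^\theta$ is a supermartingale for some $\theta>0$. The Cauchy–Schwarz inequality and Lemma 2.3 allow $\pi=2(r'/r)^{\theta/2}$, and we take $r'$ small.
- If $G<0$ and the labels are noisy, Lemma 3.2 gives $U^*\le1-cr^\vartheta$ for small $r$. Lemma 2.3 allows $\pi=(1-K\gamma r^2)^{-1}$. Since $\vartheta<2$, it suffices to take $r$ small.

**Step 2. Comparison with the Walk.** Let $x=|x_0|\in[r,1)$, and consider the event

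$$
\{k<\hat\tau_\kappa\}\setminus\{\hat\tau_\kappa=\infty,\ X_k<r'/2\}.
$$

It lies in $\{re^{S_k}<\kappa\}$ and in $\{\sup_{t\ge k}e^{S_t}\ge r'/2\}$. For either sign of $G$, its probability therefore tends to zero as $k\to\infty$, uniformly in $x$.

Given $\alpha>0$, choose $k$ large, and then $\delta,\varepsilon$ small. By (2.6), $X_t<\kappa$ for every $t\le k$ with $t<\tau$. Applying (4.1) with $\nu=k$, and using (2.6) and the $L^p$ bound, we get

$$
W(\{x\})\le2C_0+(U(x)+\alpha)\,W_0+\alpha W_1, \tag{4.3}
$$

where $W_0=W([0,r'])$ and $W_1=W([0,1))$.

**Step 3. Closing the Estimate.** For $|x_0|<r$, apply (4.1) with $\nu=\tau_r$, followed by (4.3). Together with (4.3) itself, this gives

$$
W_0\le C+\pi(U^*+\alpha)W_0+2\alpha W_1,\qquad W_1\le C+2(C_0+\alpha)W_0+2\alpha W_1 .
$$

By (4.2), for small $\alpha$ these inequalities bound $W_0$ and $W_1$ independently of $T_0$. ∎

**Proposition 4.3 (Lower Bound on the Probability).** *Let $\lambda\in(\lambda_{\rm crit},\lambda_{\rm top})$, with $\lambda h_-\neq1$ if the labels are exact. Then there is a finite upper cost at $\lambda$. If $\lambda$ is regular, every $\gamma>\Gamma(\lambda)$ is an upper cost at $\lambda$.*

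*Proof.* **Step 1. A Criterion.** Let $\mathcal S$ be a set of states, and let $0<d\le d'$. Suppose that every chain started in $\mathcal S$ has a stopping time $\nu$ and an event $E\in\mathcal F_\nu$ with the following properties. On $E$,

$$
\nu<\tau,\qquad x_\nu\in\mathcal S,\qquad A_\nu\ge d,\qquad \min_{t\le\nu}\omega(x_t)\ge c,
$$

and

$$
\mathbb E[e^{\gamma(A_\nu\wedge d')};E]\ge1. \tag{4.4}
$$

Then, from $\mathcal S$ and for all $T\ge-d'$,

$$
\mathbb P\Big(\zeta_T<\tau,\ \min_{t\le\zeta_T}\omega(x_t)\ge c\Big)\ge e^{-\gamma(T+d')}.
$$

This is trivial for $T\le0$. For $T>0$, restart at $\nu$ with the target $T-(A_\nu\wedge d')$, and use (4.4) and induction on $\lceil T/d\rceil$.

**Step 2. Entry, and a Finite Cost.** Fix $r<1/B$, and put $\mathcal R=\{r\le|x|\le Br\}$. From any start, prescribe down draws until $|x_t|<r$, which takes boundedly many steps. For noisy labels, then wait until $|x_t|\ge r$; this happens almost surely by (2.7). For exact labels, prescribe up draws until $|x_t|\ge r$; since $b_->0$, at most $C+C\log(1/|x_0|)$ are needed.

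The chain thus enters $\mathcal R$ before $\tau$, keeping $\omega(x_t)\ge c\,\omega(x_0)$, with probability at least $c\,\omega(x_0)^C$. To show that $\gamma$ is an upper cost, it is therefore enough to verify the criterion for $\mathcal R$, or for a set which can be reached from $\mathcal R$ by boundedly many prescribed draws.

Started in $\mathcal R$, the procedure above returns to $\mathcal R$ with probability at least $c$, and its first step advances the clock by at least some $d>0$. So (4.4) holds with $d'=d$ for large $\gamma$, which proves the first claim.

**Step 3. Staying at Height $M$.** Let $\lambda$ be regular and $\gamma>\Gamma_0$, with either type of labels. Choose $\kappa<1$ with $\gamma\kappa^8>\Gamma_0$, and $r<\kappa/B$ small enough for Lemma 3.1.

By density and compactness, there is $l$ with the following property. For all $y\in[\kappa^4r,\kappa]$ and $x_*\in[r,1]$, some word of at most $l$ draws moves the walk from $y$ into $[\kappa^3x_*,\kappa^2x_*]$. If the down draws are placed first, the walk does not exceed $\kappa$ on the way.

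By Lemma 3.1, $e^{\gamma\kappa^8T}f_r(T)$ is unbounded. Fix $T$ such that

$$
d:=\kappa^8T-1>0,\qquad \tfrac12f_r(T)\,p_{\min}^l\,e^{\gamma d}\ge1 .
$$

Choose $x_*\in[r,1)$ and $k$ such that, for the walk started at $x_*$, the event defining $f_r(T)$ occurs by time $k$ with probability at least $f_r(T)/2$. Put $\mathcal S=\{\kappa^4x_*\le|x|\le\kappa x_*\}$.

Let $x_0\in\mathcal S$. On the same index sequences, stopped when that event first occurs, the walk from $|x_0|$ stays below $\kappa$. It gains a clock of at least $\kappa^8T$, and ends in $[\kappa^4r,\kappa]$. Append the word chosen above.

The whole cycle has at most $k+l$ steps. By (2.6), the chain therefore stays below $1$ and away from $0$, gains a clock of at least $d$, and ends in $\mathcal S$. This verifies (4.4) with $d'=d$. The same words lead from $\mathcal R$ into $\mathcal S$, so $\gamma$ is an upper cost.

**Step 4. Restarting from the Noise.** By Theorem 2a, only noisy labels with $G<0$ remain. For $\lambda<\lambda_{\rm ms}$ the claim is part of Lemma 5.1 below, so let $\lambda>\lambda_{\rm ms}$. By Lemma 3.2, we may assume that $\Gamma_+<\gamma<\Gamma_0$.

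Choose $\kappa<1$ with $\gamma\kappa^2>\Gamma_+$. For small $r<\kappa/B$, Lemma 3.2 gives

$$
\mathbb E_x[e^{\gamma\hat A_\infty};\hat\tau_\kappa=\infty]=u_{\gamma\kappa^2}(x/\kappa)\ge1+cr^\vartheta,\qquad x\in[r,Br].
$$

Both $X_k$ and $\hat A_\infty-\hat A_k$ tend to zero almost surely, uniformly in these $x$. By uniform integrability, there is $k$ such that the event $E_0=\{k<\hat\tau_\kappa,\ X_k<r/2\}$ satisfies

$$
\mathbb E_x[e^{\gamma\hat A_k};E_0]\ge1+cr^\vartheta/2,\qquad x\in[r,Br].
$$

Take $\mathcal S=\mathcal R$, and let $\nu$ be the first time $t\ge k$ with $|x_t|\ge r$, which is almost surely finite. On $E_0$, (2.6) gives $k<\tau$ and $|x_k|<r$, and hence $\nu<\tau$ and $x_\nu\in\mathcal R$. The first step advances the clock by at least some $d>0$. By (2.6) again, (4.4) holds with $E=E_0$ and $d'=kB^2$. ∎

## 5 Slow Escape below the Mean-Square Edge

Throughout this section, the labels are noisy.

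**Lemma 5.1.** *Let $\theta>2$, and let $J$ be a compact interval of curvatures on which $\phi(\theta)<1$. Consider chains for which each $\tilde\lambda_t$ is within $\delta$ of an $\mathcal F_t$-measurable point of $J$. For every large $R$ there is $C$ such that $|x_0|\le R\varepsilon$ implies*

$$
\mathbb P(\zeta_T<\tau)\ge\exp\big(-C\varepsilon^\theta-C\varepsilon^{\theta-2}T\big). \tag{5.1}
$$

*Moreover, every $\gamma>0$ is an upper cost at every $\lambda\in(0,\lambda_{\rm ms})$.*

*Proof.* For large $R$, we have $\mathbb E[|x_{t+1}|^\theta\,|\,\mathcal F_t]\le(1-c)|x_t|^\theta$ whenever $|x_t|>R\varepsilon$. Cut the path at its successive visits to $[-R\varepsilon,R\varepsilon]$. Each piece is almost surely finite, and reaches modulus $1$ with conditional probability at most $(BR\varepsilon)^\theta$.

The ratios $q_i/h_i$ are not all equal, so $\max_i|h_ix-\varepsilon q_i|\ge c\varepsilon$ for every $x$. The first step of each piece therefore advances the clock by at least $c\varepsilon^2$ with conditional probability at least $p_{\min}$.

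Group the pieces into rounds, each ending with the first piece of this kind. A round contains at most $1/p_{\min}$ pieces on average, so it reaches modulus $1$ with probability at most $C\varepsilon^\theta$. At most $1+CT/\varepsilon^2$ rounds are needed for the clock to reach $T$, which proves (5.1).

For the last claim, take $J=\{\lambda\}$ and $\theta>2$ with $\phi(\theta)<1$. If $|x_0|>R\varepsilon$, one down draw gives $|x_1|\le1-c$. The supermartingale $|x_t|^\theta$ then shows that $[-R\varepsilon,R\varepsilon]$ is reached before $\tau$ with probability bounded below. Since $C\varepsilon^{\theta-2}\le\gamma$ for small $\varepsilon$, the claim follows from (5.1). ∎

*Proof of Theorem 3b.* Here $\varepsilon\asymp1/M$, and $|x_0|\le R\varepsilon$ for large $R$. Write $\vartheta=\vartheta(\lambda_0)>2$.

**Step 1. Lower Bound.** Let $2<\theta<\vartheta$. The map $\lambda\mapsto\sum_ip_i|1-\lambda h_i|^\theta$ is convex, equals $1$ at $0$, and is below $1$ at $\lambda_0$. It is therefore below $1$ on $[\lambda_1,\lambda_0]$. By Lemma 2.1, we may apply (5.1) on this interval with $T=NL+C$. This gives $-\log\mathbb P(\mathcal E_M)\le CnM^{-\theta}$.

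**Step 2. Two Estimates for One Round.** Now let $\theta>\vartheta$, and consider chains near $\lambda_0$. Take $R$ so large that, while $|x_t|>R\varepsilon$, the process $|x_t|^\theta$ is a submartingale and $x_t^2$ contracts in mean by a factor $1-c$. Let $l$ be given by (2.7) for the level $2R\varepsilon$.

A round now starts in $[-R\varepsilon,R\varepsilon]$, runs for $l$ steps, and continues until the chain is back in that interval or until $\tau$. With probability at least $p_{\min}^l$, we have $|x_l|\ge2R\varepsilon$. Optional stopping for $|x_t|^\theta$ then shows that the round ends at $\tau$ with probability at least $c\varepsilon^\theta$.

From any time $t$ within the round, the expected remaining sum of $\max(|x_j|,\varepsilon)^2$ is at most $C\max(|x_t|,\varepsilon)^2$. This is at most $C$ throughout, and at most $C\varepsilon^2$ at the start. By (2.5) and (2.8), the clock $A'$ gained in a round satisfies $\mathbb Ee^{\gamma_1A'}\le1+C\varepsilon^2$ for a fixed $\gamma_1>0$.

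**Step 3. Upper Bound.** For a small $\alpha\in(0,L)$, SGD agrees with a chain near $\lambda_0$ until $\zeta_{\alpha N}\wedge\tau$. On $\mathcal E_M$, either the first $j$ rounds all avoid $\tau$, or their total clock, stopped at $\tau$, is at least $\alpha N$. Hence

$$
\mathbb P(\mathcal E_M)\le(1-c\varepsilon^\theta)^j+e^{-\gamma_1\alpha N}(1+C\varepsilon^2)^j .
$$

Take $j$ to be a small multiple of $N/\varepsilon^2$. The right side is then at most $e^{-\chi}+e^{-cN}$, where $\chi\asymp nM^{-\theta}$. We have $\chi=o(N)$ and $\log(1/\chi)\le C\log M=o(N)$. So $e^{-cN}\le\frac\chi2e^{-\chi}$ for large $n$, and $\mathbb P(\mathcal E_M)\le e^{-\chi/2}$.

Letting $\theta\to\vartheta$ from both sides proves the asymptotic formula. The statement about the largest loss follows by taking $M=n^{1/\vartheta\pm\alpha}$ with $\alpha$ arbitrarily small. ∎

## 6 Reassembly: Proof of Theorem 1

In both cases, $\varepsilon\to0$ and $\log M=o(N)$. We identify $v\in[0,L]$ with the curvature $\lambda_0e^{-v}$, so that the integral in the theorem is $I=\int_0^L\Gamma(\lambda_0e^{-v})\,dv$.

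**Step 1. Upper Bound.** Divide $[0,L]$ into $2^k$ equal cells. Let $\underline\gamma_k(v)$ be the supremum of the lower costs on the cell containing $v$, and $\overline\gamma_k(v)$ the infimum of its upper costs. Letting $T\to\infty$ in Definition 4.1 shows that $\underline\gamma_k\le\overline\gamma_k$. By Propositions 4.2 and 4.3 and Lemma 5.1, both converge to $\Gamma(\lambda_0e^{-v})$ outside a countable set. In particular, $\Gamma$ is measurable.

Restart SGD at the times $\zeta_{Nv}$, where $v$ runs through the endpoints of the cells. The clock overshoots each target by at most a constant. For large $n$, each stretch is a chain near its cell. Multiplying the bounds of Definition 4.1 and using (2.3),

$$
\liminf_{n\to\infty}-\frac1N\log\mathbb P(\mathcal E_M)\ge\int_0^L\underline\gamma_k(v)\,dv .
$$

By Fatou's lemma, the left side is at least $I$.

**Step 2. Lower Bound away from Resonance.** Suppose that the labels are noisy, or that $1/h_-\notin[\lambda_1,\lambda_0]$. Then every point of $[\lambda_1,\lambda_0]$ has a finite upper cost. By compactness, the $\overline\gamma_k$ are uniformly bounded for large $k$.

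Multiply the lower bounds of Definition 4.1 over the cells. Initially $\omega(x_0)\ge c/M$, and each cell lowers $\omega$ by at most a constant factor. For fixed $k$, the product of the prefactors is thus at least $M^{-C}=e^{-o(N)}$. Therefore

$$
\limsup_{n\to\infty}-\frac1N\log\mathbb P(\mathcal E_M)\le\int_0^L\overline\gamma_k(v)\,dv,
$$

and the right side tends to $I<\infty$ by bounded convergence.

**Step 3. Crossing the Resonance.** It remains to treat exact labels when $v_*=\log(\lambda_0h_-)$ lies in $[0,L]$. Near $v_*$, a down draw may annihilate the residual. We show that, for small $\alpha>0$, SGD can cross the window $[v_*-\alpha,v_*+\alpha]\cap[0,L]$ with at most

$$
CN\alpha\log(1/\alpha)+o(N) \tag{6.1}
$$

prescribed draws, where $C$ does not depend on $\alpha$.

By (2.2), a down draw at time $t$ would multiply $x_t$ by $1-h_-\Lambda_t$, where

$$
\Lambda_t=\lambda(t)-\frac{h_-x_t\mu(t)}{MN}.
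$$

Suppose that an up draw is made instead. Since $\mu(t)/M=x_t+o(1)$, (2.2) and (2.4) give

$$
N(\Lambda_t-\Lambda_{t+1})=x_t^2\Big[4h_+-\lambda(t)h_+^2+h_-\big((1-\lambda(t)h_+)^2-1\big)\Big]+o(1).
$$

At $\lambda(t)=1/h_-$, the bracket equals $2h_+$. Fix $r<B^{-2}$. In the window, an up draw from $|x_t|\in[r,Br]$ therefore changes $\Lambda$ by at least $c/N$. Thus $|1-h_-\Lambda|\ge c/N$ at one of the times $t$ and $t+1$.

Now repeat the following cycle. Make up draws until $|x_t|\ge r$, make one more if this is needed to ensure $|1-h_-\Lambda|\ge c/N$, and then make one down draw. The modulus stays below $B^2r<1$, and is below $C\alpha<r$ at the end of each cycle. If the window is entered with $|x_t|\ge r$, which can only happen when $v_*>\alpha$, begin with one down draw; its factor has order $\alpha$.

Each cycle advances the clock by an amount between two positive constants. By Lemma 2.1 and the choice above, a down draw made at clock value $A$ has a factor of modulus at least $c(1+|A-Nv_*|)/N$. The following cycle then has at most

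$$
C\log\frac{CN}{1+|A-Nv_*|}
$$

steps, and the first cycle has $O(\log M)$ steps. Summing over the window gives (6.1). If the window ends before $L$, it is left with $|x_t|\ge c\alpha$.

Each prescribed draw has probability at least $p_{\min}$. Applying Step 2 on the two sides of the window, we obtain

$$
\limsup_{n\to\infty}-\frac1N\log\mathbb P(\mathcal E_M)\le\int_{[0,L]\setminus[v_*-\alpha,v_*+\alpha]}\Gamma_0(\lambda_0e^{-v})\,dv+C\alpha\log(1/\alpha)<\infty .
$$

Step 1 now shows that $I<\infty$, and letting $\alpha\downarrow0$ gives the limit $I$. Finally, $I>0$ for exact labels because $\Gamma_0>0$. ∎
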